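# Limits on approximating the minimum coverage probability of confidence intervals in logistic regression after a preliminary hypothesis test

Claude

*Autonomous unpublished manuscript*

Running headline: Limits on approximating minimum coverage

**ABSTRACT. Kabaila & Kuveke reduced the large sample coverage probability of a confidence interval, following a Wald test of $q$ parameters, to at most a triple integral for every $q$. We ask how far any such rapid assessment of coverage can be taken as $q\to\infty$. We consider grouped logistic regressions with at least $m$ trials per cell, at most $q$ untested parameters, bounded true and best-fitting restricted log odds, and bounded collinearity. For a test of fixed size, the large sample formula is uniformly accurate if and only if $m/q\to\infty$. Unless P = NP, no polynomial time method approximates the minimum coverage with a smaller exponent of $q$. For the Wald form of AIC, the formula is uniformly accurate if and only if $m/q^2\to\infty$. Here we give a new formula for the minimum coverage that needs only $m/q^{3/2}\to\infty$. Under the exponential time hypothesis, no polynomial time method improves on the exponent $3/2$.**

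*Key words:* AIC, computational complexity, coverage probability, increasing dimension, logistic regression, post-model-selection confidence interval

## 1. Introduction

A confidence interval that ignores a preliminary test can have coverage far below its nominal value $1-\alpha$. Hjort & Claeskens (2003) found its large sample coverage probability. For a Wald test of $q$ parameters, Kabaila & Kuveke (2017) wrote this probability as an integral of dimension at most three, to be minimized over two scalars, whatever the value of $q$. They proposed the minimum as a quick guide to the finite sample minimum coverage, and illustrated its accuracy by replicating a case control experiment 128 times.

The form of this calculation does not depend on $q$, but its justification holds $q$ fixed. How many replications does it need when $q$ is large? Could another quick calculation manage with fewer? We answer both questions for grouped logistic regression with at least $m$ trials per cell, in the worst case over the designs of Section 2. These have bounded log odds, bounded collinearity and at most $q$ untested parameters. Our results, as $q\to\infty$, are as follows.

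| Test | The large sample formula is accurate if and only if | Minimum coverage can be approximated in polynomial time if | It cannot be, for $m=q^\kappa$, if |
|---|---|---|---|
| Fixed size | $m/q\to\infty$ | $m/q\to\infty$ | $\kappa<1$ and P $\ne$ NP |
| AIC (Wald form) | $m/q^2\to\infty$ | $m/q^{3/2}\to\infty$ | $\kappa<3/2$ and ETH holds |

Here ETH, the exponential time hypothesis, asserts that 3-SAT cannot be solved in time subexponential in the number of variables. The lower bounds rule out even distinguishing a minimum coverage near $1-\alpha$ from one near 0.

The closest earlier results are of three kinds.

First, for normal linear regression, Kabaila & Farchione (2012) reduce the exact minimum coverage after an $F$ test to a two-dimensional search, for every $q$ and sample size. Kabaila & Leeb (2006) bound the large sample minimum coverage after more general selection. Our lower bounds show that, under the stated hypotheses, logistic regression has no efficiently computable analogue of the first of these results.

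Second, likelihood asymptotics in increasing dimension have been studied by Haberman (1977), Portnoy (1988), Sur, Chen & Candès (2019) and Chardon, Pathak & Zhivotovskiy (2026), among others. That work concerns estimators and test statistics, rather than coverage after selection. When the number of cells is of order $q$, the condition $m/q\to\infty$ has the classical form $q^2/n\to0$, with $n$ the total sample size. Its sufficiency is therefore the least surprising entry in the table.

Third, Leeb & Pötscher (2008) show that post-selection distributions cannot be estimated uniformly well, because a local parameter cannot be learned from the data. We minimize over that parameter and treat all others as known, so the obstacle found here is purely computational.

A running **four cell example**, described in Section 4, shows how the large sample formula fails. All proofs are in the appendix.

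## 2. The finite sample and large sample coverage probabilities

Let $\pi(t)=1/(1+e^{-t})$. We observe independent counts $Y_i\sim\text{Binomial}(m_i,\pi(\eta_i))$ in cells $i=1,\dots,N$, where
$$\eta=X\theta+Z\gamma,\qquad \theta\in\mathbb R^p,\quad\gamma\in\mathbb R^q,$$
and $(X\ Z)$ has full column rank. The parameter of interest is $\varphi=a^T\theta$, with $a\neq0$. The restricted model sets $\gamma=0$.

Write $(\widehat\theta,\widehat\gamma)$ and $\widehat\theta_r$ for the full and restricted maximum likelihood estimates (MLEs). Subscripts denote blocks of the information matrix $I(\theta,\gamma)$, and superscripts denote blocks of its inverse. With $z=\Phi^{-1}(1-\alpha/2)$, put
$$J=\big[a^T\widehat\theta\pm z\{a^TI^{\theta\theta}(\widehat\theta,\widehat\gamma)a\}^{1/2}\big],\qquad
J_r=\big[a^T\widehat\theta_r\pm z\{a^TI_{\theta\theta}(\widehat\theta_r,0)^{-1}a\}^{1/2}\big].$$
As in Kabaila & Kuveke (2017), the test statistic is $W=\widehat\gamma^T\{I^{\gamma\gamma}(\widehat\theta_r,0)\}^{-1}\widehat\gamma$. The reported interval $K$ is $J_r$ if $W\le c$ and $J$ otherwise. We take $K$ to be empty if an MLE does not exist. We consider two tests:

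- the *fixed size test*, with $c=\chi^2_{1-\widetilde\alpha,q}$ for a fixed $\widetilde\alpha\in(0,1)$;
- the *AIC test*, with $c=2q$.

An *instance* consists of $X$, $Z$, $(m_i)$, $a$ and $\theta$. Its coverage probability and minimum coverage probability are
$$\mathrm{CP}(\gamma)=P_{\theta,\gamma}(\varphi\in K),\qquad \mathrm{MCP}=\inf_{\gamma\in\Gamma}\mathrm{CP}(\gamma),\qquad \Gamma=\{\gamma:\|Z\gamma\|_\infty\le1\}.$$
Let $\theta^*=\theta^*(\gamma)$ be the restricted MLE computed from $E(Y)$ in place of $Y$, so that $\theta^*(0)=\theta$. Fix $L\ge2$. Let $\mathcal D(q,m)$ be the class of instances with $p\le q$, all $m_i\ge m$, and the following two properties.

**(C1)** $\|X\theta^*(\gamma)\|_\infty\le L$ for all $\gamma\in\Gamma$.

**(C2)** $L^2\{I^{\gamma\gamma}(\theta,0)\}^{-1}-I_{\gamma\gamma}(\theta,0)$ is positive semidefinite.

Condition (C2) bounds the variance inflation of $\widehat\gamma$ caused by estimating $\theta$. The number of cells is unrestricted.

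With information matrices evaluated at $(\theta,0)$, define
$$b=\frac{(I^{\gamma\gamma})^{-1/2}I^{\gamma\theta}a}{(a^TI^{\theta\theta}a)^{1/2}},\qquad \lambda=(I^{\gamma\gamma})^{-1/2}\gamma,\qquad \ell=-\frac{b}{(1-\|b\|^2)^{1/2}}.$$
Let $h(t)=\Phi(z-t)-\Phi(-z-t)$. This function is even, is decreasing on $[0,\infty)$, and has $h(0)=1-\alpha$. The large sample coverage probability evaluated by Kabaila & Kuveke is
$$\mathrm{LSCP}(\gamma)=h(\ell^T\lambda)\,P(\|H\|^2\le c)+P(|V|\le z,\ \|H\|^2>c),\tag{1}$$
where $V\sim N(0,1)$ and $H\sim N(\lambda,I_q)$ are jointly normal with covariance $b$. It is identically $1-\alpha$ when $b=0$.

## 3. The main results

Throughout, $q\to\infty$ and $m$ depends on $q$. The method has three components.

1. When $m/q\to\infty$, we couple both fits with a Gaussian vector, with negligible error in Euclidean norm. This leaves a deterministic problem about the bias of the restricted estimator.
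2. The AIC test accepts when $\|\lambda\|^2$ is below about $q$. There the quadratic and cubic terms of the standardized bias are of order at most $q/m^{1/2}$ and $q^{3/2}/m$. Formula (1) retains only the linear term.
3. A quadratic can be maximized over a ball efficiently. We construct designs whose bias is instead a cubic or quartic form that is hard to maximize.

Put $m_0=q$ for the fixed size test and $m_0=q^2$ for the AIC test.

**Theorem 1.** *For either test,*
$$\sup_{\mathcal D(q,m)}\ \sup_{\gamma\in\Gamma}|\mathrm{CP}(\gamma)-\mathrm{LSCP}(\gamma)|\to0\quad\text{if and only if}\quad m/m_0\to\infty.$$
*If $m=O(m_0)$, there are instances in $\mathcal D(q,m)$ with $b=0$ for which the coverage of $J$ tends to $1-\alpha$ uniformly on $\Gamma$, but $\limsup\mathrm{MCP}<1-\alpha$. If $m=o(m_0)$, they can be chosen so that $\limsup\mathrm{MCP}\le\widetilde\alpha(1-\alpha)$ for the fixed size test, and $\mathrm{MCP}\to0$ for the AIC test.*

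For the AIC test there is a better formula. Let $D(\eta)$ be the diagonal matrix with entries $\{m_i\pi'(\eta_i)\}^{1/2}$, and put $D=D(X\theta)$. Let $P_0$ be the orthogonal projection onto the column space of $DX$. Define
$$\sigma_r^2=a^TI_{\theta\theta}^{-1}a,\qquad u_0=DXI_{\theta\theta}^{-1}a/\sigma_r,\qquad v=DZ\gamma,\qquad \tau_i=\frac{1-2\pi((X\theta)_i)}{2D_{ii}}.$$
Since $v$ is linear in $\lambda$, the equation
$$\lambda^TM\lambda=\sum_{i=1}^Nu_{0i}\,\tau_i\,\{v_i^2-(P_0v)_i^2\}$$
defines a symmetric $q\times q$ matrix $M$. Let
$$\beta=\max_{\|\lambda\|^2\le q}|\ell^T\lambda+\lambda^TM\lambda|.$$

**Theorem 2.** *For the AIC test, if $m/q^{3/2}\to\infty$ then*
$$\sup_{\mathcal D(q,m)}|\mathrm{MCP}-h(\beta)|\to0.$$

Strong duality holds for a quadratic on a ball (Boyd & Vandenberghe, 2004, Section 5.2.4). Thus, if $M$ has eigenvalues $e_j$ and $\ell$ has coordinates $\ell_j$ in a corresponding orthonormal eigenbasis,
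$$\beta=\max_{s=\pm1}\ \inf_{t>\max(0,se_1,\dots,se_q)}\Big\{qt+\frac14\sum_{j=1}^q\frac{\ell_j^2}{t-se_j}\Big\}.$$
So $h(\beta)$ requires one eigendecomposition and two scalar convex minimizations.

We now turn to the lower bounds. Fix $0<\varepsilon<(1-\alpha)/2$ and $\kappa>0$. In the *coverage decision problem*, the input is an instance in $\mathcal D(q,q^\kappa)$ with rational entries, $p=1$, $\theta=0$ and $b=0$. It is promised that either
$$\mathrm{MCP}\ge1-\alpha-\varepsilon\qquad\text{or}\qquad\mathrm{MCP}\le\varepsilon,$$
and the task is to say which.

**Theorem 3.**

*(a) For either test and every $\kappa<1$, the coverage decision problem is NP-hard.*

*(b) Assume ETH. For the AIC test and every $\kappa<3/2$, the problem has no polynomial time algorithm. This remains true for instances in which the coverage of $J$ is within $\varepsilon$ of $1-\alpha$ throughout $\Gamma$.*

Call $\kappa$ *attainable* if some polynomial time algorithm approximates MCP with error tending to zero, uniformly over the rational instances in $\mathcal D(q,q^\kappa)$.

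The minimum of (1) can be approximated in polynomial time. Indeed, (1) depends on $\lambda$ through two scalars, is Lipschitz in $\lambda$ because (C2) gives $1-\|b\|^2\ge L^{-2}$, and equals $1-\alpha+o(1)$ when $\|\lambda\|^2\ge2q$. A grid of polynomial size therefore suffices.

Theorems 1–3 now show that **the infimum of the attainable exponents is 1 for the fixed size test, if P $\ne$ NP, and $3/2$ for the AIC test, under ETH.**

## 4. A comparison of the two coverage probabilities in an example

In the **four cell example**, an exposure $x\in\{0,1\}$ is crossed with a covariate $w\in\{-1,1\}$. The log odds are $\theta_1+\theta_2x+\gamma_1w$, with $\theta=(0,1)$, and $\varphi=\theta_2$ is the log odds ratio. The test also covers $q-1$ further cells, with log odds $\gamma_2,\dots,\gamma_q$. Every cell has $m$ trials.

By balance, $I_{\theta\gamma}(\theta,0)=0$. Hence (C2) holds, $b=0$, and (1) predicts no loss of coverage. Condition (C1) holds because each restricted fitted probability in the four cells is an average of two true probabilities.

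Nevertheless, omitting $w$ changes the odds ratio. This is the familiar noncollapsibility effect (Gail, Wieand & Piantadosi, 1984). As $\gamma_1\to0$, with the other components of $\gamma$ zero,
$$\frac{\theta_2^*-\theta_2}{\sigma_r}\sim\frac{\{1-2\pi(1)\}\gamma_1^2}{2\sigma_r}=-C_0\frac{\|\lambda\|^2}{m^{1/2}},\qquad C_0\approx0.121.\tag{2}$$
Suppose that $m/m_0\to\varrho\in(0,\infty)$, and choose $\gamma_1$ so that $\|\lambda\|^2=t\,m_0^{1/2}$, where $0<t<1$. We show in the appendix that
$$\mathrm{CP}(\gamma)\to\varpi\,h(C_0t\varrho^{-1/2})+(1-\varpi)(1-\alpha).\tag{3}$$
Here $\varpi=\Phi\{\Phi^{-1}(1-\widetilde\alpha)-t/\sqrt2\}$ for the fixed size test, and $\varpi=1$ for the AIC test.

For the AIC test, Theorem 2 captures this loss. It gives $\mathrm{MCP}=h(C_0q/m^{1/2})+o(1)$ whenever $m/q^{3/2}\to\infty$. With $m\sim q^{7/4}$, for example, the minimum coverage tends to zero, although (1) equals $1-\alpha$ and the full model interval is asymptotically valid.

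## 5. Conclusion

For a test of fixed size, the formula of Kabaila & Kuveke has the best exponent available to any polynomial time method over $\mathcal D(q,m)$, unless P = NP. For the AIC test, a quadratic correction lowers the exponent from 2 to $3/2$, and under ETH no further polynomial time correction lowers it again.

The two lower bounds have different causes. Theorem 3(a) uses the accumulation of bias in the full model estimate, as in Neyman & Scott (1948). In Theorem 3(b) the full model interval is valid, and the loss of coverage is due to selection alone.

These are worst case results for large $q$. They do not conflict with the accuracy that Kabaila & Kuveke observed for $q=2$. We have determined the computational exponents, but not the complexity at the boundaries $m\asymp q$ and $m\asymp q^{3/2}$.

## Appendix

We prove uniform statements along arbitrary sequences of instances and parameters, passing to subsequences when convenient. The letter $C$ denotes constants that do not depend on the instance or on $\gamma$. Orders of vectors refer to the Euclidean norm, and $\circ$ is the entrywise product. Statements about MLEs hold with probability tending to one.

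### *Preliminary lemmas*

Choose a *centre* $\eta^\circ$ with $\|\eta^\circ\|_\infty\le L+1$. Put $D=D(\eta^\circ)$ and $\xi=D^{-1}(Y-EY)$. The $\xi_i$ are independent and centred, with bounded fourth moments. Define maps $F$ and $G$ coordinatewise by
$$F_i(t)=m_i\{\pi(\eta_i^\circ+t/D_{ii})-\pi(\eta_i^\circ)\}/D_{ii},\qquad G_i(t)=F_i(t)-t.$$
The derivatives of $\pi$ are bounded. Hence $F_i'$ is bounded and, with $\tau_i$ evaluated at the centre,
$$|G_i'(t)|\le C|t|/\sqrt m,\qquad |G_i(t)-\tau_it^2|\le C|t|^3/m.\tag{4}$$

Consider a model whose column space contains $\eta^\circ$, and let $\Pi$ project onto $D$ times that space. Its fitted log odds $\widehat\eta$ are characterized by the score equation
$$\Pi F(\zeta)=\Pi F\{D(\eta-\eta^\circ)\}+\Pi\xi,\qquad \zeta=D(\widehat\eta-\eta^\circ)\in\operatorname{range}\Pi.\tag{5}$$
The first lemma is a standard fixed point argument, of the kind used by Haberman (1977).

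**Lemma 1.** *Let $\Pi$ be an orthogonal projection, $x\in\operatorname{range}\Pi$, $d\in\mathbb R^N$ and $\rho=\|x\|+\|d\|$. If $\rho/\sqrt m$ is below a sufficiently small constant, then $\Pi F(\zeta+d)=x$ has a unique solution $\zeta\in\operatorname{range}\Pi$. It is continuous in $(x,d)$ and satisfies $\|\zeta-x+\Pi d\|\le C\rho^2/\sqrt m$.*

*Proof.* By (4), the map $\zeta\mapsto x-\Pi d-\Pi G(\zeta+d)$ sends the ball of radius $2\rho$ in $\operatorname{range}\Pi$ into itself, with Lipschitz constant at most $1/2$. Its fixed point has the stated properties. Uniqueness holds because each $F_i$ is strictly increasing. ∎

For a nonrandom vector $t$, we have $E(t^T\xi)^4\le C\|t\|^4$. The rows of $\Pi$ have norm at most one. Applying Cauchy–Schwarz in each coordinate therefore gives, for a nonrandom vector $y$ and matrix $T$,
$$E\|(\Pi\xi)\circ(y+T\xi)\|^2\le C(\|y\|^2+\|T\|_F^2),\tag{6}$$
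where $\|\cdot\|_F$ is the Frobenius norm. The same bound holds with a standard normal vector in place of $\xi$.

**Lemma 2.** *Suppose that $m/q\to\infty$ and $\operatorname{rank}\Pi\le2q$, and that $x\in\operatorname{range}\Pi$ is nonrandom with $\|x\|=O(\sqrt q)$. The solutions of $\Pi F(\zeta^\circ)=x$ and $\Pi F(\zeta)=x+\Pi\xi$ satisfy $\zeta=\zeta^\circ+\Pi\xi+o_p(1)$.*

*Proof.* Put $w=\Pi\xi$ and $e=\zeta-\zeta^\circ-w=-\Pi\{G(\zeta)-G(\zeta^\circ)\}$. By Lemma 1, $\zeta^\circ$, $w$ and $e$ are all $O_p(\sqrt q)$. By (4) and (6),
$$\|e\|\le Cm^{-1/2}\big\{\|\zeta^\circ\circ w\|+\|w\circ w\|+(\|\zeta^\circ\|+\|w\|+\|e\|)\|e\|\big\}=O_p\big(\sqrt{q/m}\big)(1+\|e\|).$$
Hence $e=o_p(1)$. ∎

Rio (2009) proves that a sum of independent centred variables with total variance one can be coupled with an $N(0,1)$ variable so that the mean squared difference is at most a constant times the sum of their fourth moments. We apply this to each cell independently. It yields $g\sim N(0,I_N)$ such that the pairs $(\xi_i,g_i)$ are independent and
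$$E\{\xi_i-(\operatorname{var}\xi_i)^{1/2}g_i\}^2\le C/m.\tag{7}$$

For the centre $X\theta$, let $P$ project onto the column space of $D(X\ Z)$, and put $P_1=P-P_0$. Define
$$\sigma^2=a^TI^{\theta\theta}a,\qquad u=D(XI^{\theta\theta}+ZI^{\gamma\theta})a/\sigma,\qquad \mu=a^T(\theta^*-\theta)/\sigma_r.$$
The vectors $u$ and $u_0$ have unit length, $u^Tv=0$, and $P_0u=(\sigma_r/\sigma)u_0$. The columns of $U=P_1DZ(I^{\gamma\gamma})^{1/2}$ form an orthonormal basis of $\operatorname{range}P_1$, with $U^Tv=\lambda$ and $U^Tu=b$. It follows that $\sigma_r/\sigma=(1-\|b\|^2)^{1/2}$ and $u_0^Tv=\ell^T\lambda$.

In (1) we may therefore take $V=u^Tg$ and $H=U^T(v+g)$. Also, (C2) gives $\|v\|\le L\|\lambda\|$. In particular, if $m/q\to\infty$ and $\|\lambda\|^2=O(q)$, then $\gamma\in\Gamma$ eventually.

**Lemma 3.** *Consider instances in $\mathcal D(q,m)$ with $m/q\to\infty$, parameters $\gamma\in\Gamma$, and either test.*

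*(i) $P(\varphi\in J)\to1-\alpha$.*

*(ii) If $\|\lambda\|^2/q\to\infty$, then $\mathrm{CP}(\gamma)\to1-\alpha$.*

*(iii) If $\|\lambda\|^2=O(q)$, there is a function $Q$ of $P_1g$, with $Q=q+\|\lambda\|^2+o_p(q)$, such that*
$$\mathrm{CP}(\gamma)=h(\mu)P(Q\le c)+P(|u^Tg|\le z,\ Q>c)+o(1),\tag{8}$$
$$Q^{1/2}=\|H\|+O_p\{(1+\|\lambda\|^2)/\sqrt m\},\tag{9}$$
$$\mu=\ell^T\lambda+\lambda^TM\lambda+O(\|\lambda\|^3/m)=\ell^T\lambda+O(\|\lambda\|^2/\sqrt m).\tag{10}$$

*Proof.* (i) Centre at the true $\eta$. Lemma 2 gives $\zeta=\Pi\xi+o_p(1)$ for the full model. The standardized error of $a^T\widehat\theta$ is the inner product of $\zeta$ with a nonrandom unit vector in $\operatorname{range}\Pi$, so it is asymptotically $N(0,1)$ by (7).

Moreover, $\|\widehat\eta-\eta\|_\infty=O_p(\sqrt{q/m})$. The ratios of fitted to true cell weights thus tend uniformly to one, and so does the ratio of standard errors.

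(ii) Centre at $X\theta^*$, as (C1) permits. For the restricted model, the first term on the right of (5) vanishes. Hence $\|X(\widehat\theta_r-\theta^*)\|_\infty=o_p(1)$, and all restricted fitted weights are within constant factors of $m_i$. By the formula for a Schur complement,
$$W^{1/2}=\min_t\|D(X\widehat\theta_r)(\widehat\eta-Xt)\|,\tag{11}$$
where $\widehat\eta$ is the full model fit. The proof of (i) now gives $W^{1/2}\ge\|\lambda\|/C-O_p(\sqrt q)$. Since $c=O(q)$, we have $P(K=J)\to1$.

(iii) Centre at $X\theta$. Here $\operatorname{var}\xi_i=1+O(|v_i|/\sqrt m)$, so (7) gives
$$E\|P(\xi-g)\|^2\le C\sum_iP_{ii}(1+v_i^2)/m\to0.$$
Put $\zeta=D(\widehat\eta-X\theta)$, $\zeta_r=DX(\widehat\theta_r-\theta)$ and $\zeta^*=DX(\theta^*-\theta)$. By (5) and Lemma 2,
$$\zeta=v+Pg+o_p(1),\qquad\zeta_r=\zeta^*+P_0g+o_p(1).\tag{12}$$

*The bias.* The equation $P_0F(\zeta^*)=P_0F(v)$ and Lemma 1 give $\|\zeta^*\|\le C\|v\|$ and
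$$\zeta^*=P_0v+P_0\{G(v)-G(\zeta^*)\}=P_0v+O(\|v\|^2/\sqrt m).$$
Substituting the last expression into $G(\zeta^*)$ and using (4),
$$\zeta^*=P_0v+P_0[\tau\circ\{v\circ v-(P_0v)\circ(P_0v)\}]+O(\|v\|^3/m).$$
Since $\mu=u_0^T\zeta^*$, this proves (10).

*The test statistic.* For a diagonal matrix $A$ with entries in $[1/2,2]$, let $T_Ax$ be the point $r$ of $x+\operatorname{range}P_0$ that minimizes $\|Ar\|$. Let $\operatorname{dist}_A(x)$ be the minimum. The map $T_A$ is linear. For another such matrix $A'$, we claim that
$$|\operatorname{dist}_{A'}(x)-\operatorname{dist}_A(x)|\le C\|(A'-A)T_Ax\|.\tag{13}$$
Write $r=T_Ax$. One direction follows from $\operatorname{dist}_{A'}(x)\le\|A'r\|$. For the other, $A^2r$ is orthogonal to $\operatorname{range}P_0$, so
$$\operatorname{dist}_A(x)^2=r^TA^2T_{A'}x\le\|A'^{-1}A^2r\|\operatorname{dist}_{A'}(x)\le\{\operatorname{dist}_A(x)+C\|(A'-A)r\|\}\operatorname{dist}_{A'}(x).$$
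The inequality $s^2/(s+t)\ge s-t$ completes the proof of (13).

Take $A=D(X\theta^*)D^{-1}$ and $\widehat A=D(X\widehat\theta_r)D^{-1}$. Then
$$|A_{ii}-1|\le C|\zeta_i^*|/\sqrt m,\qquad|\widehat A_{ii}-A_{ii}|\le C|(\zeta_r-\zeta^*)_i|/\sqrt m.$$
Define $B=AT_AP$ and $Q=\|B(v+g)\|^2=\operatorname{dist}_A(v+Pg)^2$. We have $B=BP_1$. Since $A$ tends to the identity in operator norm, $B-P_1\to0$ in that norm. Hence $Q=q+\|\lambda\|^2+o_p(q)$ and $\|T_AP\|_F^2=O(q)$.

By (11), $W^{1/2}=\operatorname{dist}_{\widehat A}(\zeta)$. So (12), (13) and (6) give
$$|W^{1/2}-Q^{1/2}|\le o_p(1)+Cm^{-1/2}\|\{P_0g+o_p(1)\}\circ T_A(v+Pg)\|=o_p(1).$$
Comparing the identity matrix with $A$ in (13) gives
$$\big|Q^{1/2}-\|H\|\big|\le Cm^{-1/2}\|\zeta^*\circ P_1(v+g)\|,$$
and (9) follows from (6).

*The coverage.* The $q$ nonzero singular values of $B$ tend uniformly to one. The characteristic function of $Q$ therefore has modulus at most $(1+t^2)^{-q/4}$ for large $q$. By Fourier inversion, the density of $Q$ is $O(q^{-1/2})$. Since $c=O(q)$, it follows that $P(|Q^{1/2}-c^{1/2}|\le s)\le Cs$ for $0<s<1$. So the events $\{W\le c\}$ and $\{Q\le c\}$ differ with probability $o(1)$.

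By (12), the two estimated standard errors are $\sigma\{1+o_p(1)\}$ and $\sigma_r\{1+o_p(1)\}$. The corresponding standardized errors are $u^Tg+o_p(1)$ and $\mu+u_0^Tg+o_p(1)$. As $u_0^Tg$ is independent of $Q$, (8) follows. ∎

If in addition $\|b\|\to0$, then $\|u-u_0\|\to0$ and (8) becomes
$$\mathrm{CP}(\gamma)=h(\mu)P(Q\le c)+(1-\alpha)P(Q>c)+o(1)\ge h(\mu)-o(1).\tag{14}$$
For the AIC test and any $b$, Lemma 3 also gives
$$\mathrm{CP}(\gamma)=\begin{cases}h(\mu)+o(1)&\text{if }\limsup\|\lambda\|^2/q<1,\\ 1-\alpha+o(1)&\text{if }\liminf\|\lambda\|^2/q>1.\end{cases}\tag{15}$$

### *Proof of Theorem 1*

Suppose that $m/m_0\to\infty$. There are three cases.

- If $\|\lambda\|^2/q\to\infty$, then both CP and LSCP tend to $1-\alpha$.
- If $\|\lambda\|^4=O(m_0)$, then (9) and (10) give $Q^{1/2}=\|H\|+o_p(1)$ and $\mu=\ell^T\lambda+o(1)$. By the density bound for $Q$, (8) equals (1) up to $o(1)$.
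- For the fixed size test, it remains to consider $\|\lambda\|^2=O(q)$ with $\|\lambda\|^2/\sqrt q\to\infty$. Here $c^{1/2}=\sqrt q+O(1)$ and $\|H\|\ge\sqrt q+\|\lambda\|^2/(C\sqrt q)-O_p(1)$. The error in (9) is $o_p(\|\lambda\|^2/\sqrt q)$. So $\|H\|^2$ and $Q$ both exceed $c$ with probability tending to one, and CP and LSCP both tend to $1-\alpha$.

This proves sufficiency.

We next prove (3). The intervals $J$ and $J_r$ depend only on the four cells. Apply Lemma 1 to these cells, with centres $\eta$ and $X\theta^*$ respectively. First, this shows that the coverage of $J$ tends to $1-\alpha$ uniformly on $\Gamma$. Second, at the parameter chosen in Section 4 we have $\gamma_1\to0$ and $b=0$, so the two estimators have the same limiting linear term. By (2), their studentized errors are
$$V'+o_p(1)\qquad\text{and}\qquad V'-C_0t\varrho^{-1/2}+o_p(1),$$
where $V'$ depends only on the four cells and is asymptotically $N(0,1)$.

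The four cells contribute $t\,m_0^{1/2}\{1+o_p(1)\}$ to $W$. By Hoeffding's inequality, the sample proportions in the other cells are uniformly close to their means. These cells contribute
$$\sum_j\frac m4\operatorname{logit}^2(Y_j/m)=\sum_j\xi_j^2+O_p(q/m),\qquad\xi_j=(2Y_j-m)/\sqrt m.$$
This sum is independent of $V'$ and is asymptotically $N(q,2q)$. Acceptance therefore has limiting probability $\varpi$ and is asymptotically independent of $V'$. This proves (3).

If $m\le\varrho m_0$ along a subsequence, use the example with $\lceil\varrho m_0\rceil$ trials per cell. It belongs to $\mathcal D(q,m)$, and the limit (3) is below $1-\alpha$. If $m=o(m_0)$, let $\varrho\to0$ and then $t\to0$ in (3), and take a diagonal sequence. ∎

### *Proof of Theorem 2*

Write $f(\lambda)=\ell^T\lambda+\lambda^TM\lambda$. Then
$$\max\{|f(\lambda)|,|f(-\lambda)|\}=|\ell^T\lambda|+|\lambda^TM\lambda|.$$
Hence $\beta\ge\sqrt q\,\|b\|$, and the maximum of $|f|$ on $\{\|\lambda\|\le s\sqrt q\}$ lies between $s\beta$ and $s^2\beta$. Since $th'(t)$ is bounded, $h(s^2\beta)-h(\beta)\to0$ as $s\to1$, uniformly in $\beta$. By (10), $\mu=f(\lambda)+o(1)$ whenever $\|\lambda\|^2=O(q)$.

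Fix $s<1$ and choose $\lambda$ to maximize $|f|$ on $\{\|\lambda\|\le s\sqrt q\}$. By (15), $\mathrm{MCP}\le h(s^2\beta)+o(1)$. Letting $s\to1$ gives $\mathrm{MCP}\le h(\beta)+o(1)$.

For the reverse inequality, take any sequence $\gamma\in\Gamma$. We may suppose that $\beta$ and $\|\lambda\|^2/q$ have limits in $[0,\infty]$. If $\beta\to\infty$, then $h(\beta)\to0$ and there is nothing to prove. If $\lim\|\lambda\|^2/q>1$, then (15) applies. Otherwise $\|b\|\le\beta/\sqrt q\to0$ and $|\mu|\le\beta+o(1)$, so (14) gives $\mathrm{CP}(\gamma)\ge h(\beta)-o(1)$. ∎

### *Proof of Theorem 3*

In both reductions, $p=1$, $a=1$ and the true $\theta$ is 0. The column $X$ is the indicator of a set of *main cells*. We arrange that $I_{\theta\gamma}(0,0)=0$, which gives (C2) and $b=0$. Condition (C1) holds because $\pi(\theta^*)$ is the average of the true probabilities in the main cells.

We take $m=\lceil q^\kappa\rceil$, with $q$ a sufficiently large fixed power of the input length. The instances then have polynomial size. Inputs can be padded, so it suffices to prove the coverage bounds as the input length tends to infinity. Increasing $\kappa$ shrinks the class of instances, so we may assume that $\kappa$ is rational, and in part (b) that $\kappa>1$.

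#### *Part (a)*

Consider $R$ equations $x_{i_t}x_{j_t}x_{l_t}=\epsilon_t$ in variables taking values $\pm1$, each equation involving three distinct variables. Håstad (2001, Theorem 5.4) proves that, for every $\delta'>0$, it is NP-hard to distinguish systems in which a fraction $1-\delta'$ of the equations can be satisfied from those in which at most a fraction $1/2+\delta'$ can.

Add a variable $x_0$, making $k$ variables in all. Put $x_{(t)}=(x_0,x_{i_t},x_{j_t},x_{l_t})$ and
$$\Psi(x)=R^{-1}\sum_{t=1}^R\epsilon_t\,x_0x_{i_t}x_{j_t}x_{l_t}.$$
By multilinearity, the maximum of $|\Psi|$ on $[-1,1]^k$ is attained at a vertex. Negating the original variables exchanges satisfied and unsatisfied equations. So, for every $\delta\in(0,1/4]$, it is NP-hard to distinguish $\max|\Psi|\ge1/2$ from $\max|\Psi|\le\delta$.

*The design.* Fix a large integer $\Lambda$, put $\delta=\Lambda^{-2}$, and fix a small rational $\omega\in(0,1/5]$. Choose the power defining $q$ so that $(k+R)m/q\to0$. Put
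$$n_1=Rq^4,\qquad n_0=16Rn_1,\qquad\nu=\frac{\Lambda m}{\omega^4\sqrt{n_0}}=o(1/q).$$
Write $\gamma=(x,y)\in\mathbb R^k\times\mathbb R^{q-k}$, and let a bar denote an average over the components of $y$. There are three kinds of cell.

- For each $t$ and each $e\in\{\pm1\}^4$, a main cell has $n_1$ trials and log odds $\theta+\omega e^Tx_{(t)}+\nu s_{t,e}\bar y$, where $s_{t,e}=\epsilon_te_1e_2e_3e_4$.
- For each component $x_l$, a cell has $n_1$ trials and log odds $x_l$.
- For each component $y_j$, a cell has $m$ trials and log odds $y_j$.

Call the first two kinds the *core*, and set $s=0$ outside the main cells. The design has full rank and $\Gamma=[-1,1]^q$. Summing over $e$ shows that $I_{\theta\gamma}(0,0)=0$.

*The full model fit.* Let $Y_j$ be the counts in cells of the third kind. For $|r|\le r_0=(mq)^{-1/2}$, put $y_j(r)=\operatorname{logit}(Y_j/m+r)$. By Hoeffding's inequality, all the $Y_j/m$ lie in $[0.1,0.9]$ with probability tending to one. Taylor expansion gives, uniformly in $r$,
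$$\bar y(r)-\bar y=m^{-1}\,\overline{\sinh y}+o_p(1/m).\tag{16}$$
Indeed, at $r=0$ the averaged linear term is $O_p\{(mq)^{-1/2}\}$. The averaged quadratic term has the displayed mean and fluctuation $O_p(m^{-1}q^{-1/2})$. The remainder is $O_p(m^{-3/2})$, and varying $r$ contributes $O(r_0)$.

Now fit $\theta$ and $x$ to the core, holding $\bar y$ at $\bar y(r)$. Centre at the true log odds, and let $\Pi$ project onto the weighted columns for $\theta$ and $x$. The score equation is $\Pi F(\zeta+d)=\Pi\xi$, where
$$d=\nu\{\bar y(r)-\bar y\}Ds=O_p(1).$$
Lemma 1, with $n_1$ in place of $m$, gives a solution that is continuous in $r$ and satisfies
$$\zeta=\Pi(\xi-d)+o_p(1)=O_p(\sqrt k).\tag{17}$$
The remaining score equations, those for the $y_j$, all reduce to
$$r=\frac{\nu(Ds)^T\{\xi-F(\zeta+d)\}}{m(q-k)}.$$
Since $\nu\|Ds\|=O(m)$, the right side is $O_p(\sqrt k/q)=o_p(r_0)$, uniformly in $r$. The intermediate value theorem gives a solution with $|r|\le r_0$. By strict concavity of the log likelihood, this solution is the full MLE.

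*The studentized error.* If $\nu$ were zero, the symmetry $e\mapsto-e$ would make $DX$ orthogonal to the weighted columns for $x$. So the cosine of the angle between $DX$ and their span is $O(\nu)$. By (17),
$$\|DX\|\widehat\theta=V'-\frac{(DX)^Td}{\|DX\|}+o_p(1),\qquad V'=\frac{X^T(Y-EY)}{\|DX\|},$$
and $V'$ is asymptotically $N(0,1)$.

The reciprocal of the estimated standard error is the distance from the column $X$ to the span of the other columns, using the fitted weights. In the core, these weights are uniformly $1+o_p(1)$ times the true weights. Elsewhere they are of order $m$. A combination $y'$ of the columns for $y$ has weighted norm $O(m\|y'\|/\sqrt q)$ on the core and at least $\sqrt m\|y'\|/C$ outside it. Since $m/q\to0$, its core part is negligible. The distance is therefore $\|DX\|\{1+o_p(1)\}$.

We have $\pi'(t)=1/4-t^2/16+t^4/96+O(t^6)$. The average over $e$ of $e_1e_2e_3e_4(e^Tx_{(t)})^j$ is zero for $j<4$. For $j=4$ it is 24 times the product of the components of $x_{(t)}$. Hence
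$$X^TD^2s=n_0\{\omega^4\Psi(x)/4+O(\omega^6)+O(\nu)\},$$
with absolute constants. Also $\|DX\|=\sqrt{n_0}/(4w)$ for some $w\in[1/2,1]$. Choose $\omega$ small enough in terms of $\delta$. Then, by (16), the studentized error for $J$ is $V'-\Delta+o_p(1)$, where
$$\Delta=\Lambda\,w\,\overline{\sinh y}\,\{\Psi(x)+\vartheta\},\qquad|\vartheta|\le\delta,$$
and $\Delta$ is nonrandom.

*The test.* By (11), the cells of the second kind give
$$W^{1/2}\ge\sqrt{n_1}\,\|\widehat x\|/2\ge\sqrt{n_1}\,\|x\|/2-O_p(\sqrt k).$$
If $\|x\|\ge1/q$, either test therefore rejects with probability tending to one.

If $\|x\|<1/q$, the log odds in the main cells are $O(1/q)$ and sum to zero. Their average probability is then $1/2+O(q^{-3})$, and $\sqrt{n_0}\,q^{-3}=4R/q\to0$. Since $\widehat\theta_r$ is the logit of the pooled proportion in these cells, the studentized error for $J_r$ is $V'+o_p(1)$.

*The two cases.* If $\max|\Psi|\le\delta$, then $|\Delta|\le3/\Lambda$ throughout $\Gamma$. Hence
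$$\mathrm{MCP}\ge2\Phi(z-3/\Lambda)-1-o(1).$$
If $\max|\Psi|\ge1/2$, take $x$ to be a maximizing vertex and all $y_j=1$. The test rejects with probability tending to one, and $|\Delta|\ge\Lambda/8$. Hence $\mathrm{MCP}\le h(\Lambda/8)+o(1)$. A sufficiently large $\Lambda$ proves (a).

#### *Part (b)*

For an $R\times k$ matrix $S$ with rows $s_j^T$, let
$$\|S\|_{2\to4}=\max_{\|x\|=1}\Big\{\sum_j(s_j^Tx)^4\Big\}^{1/4}.$$
Barak et al. (2012, Theorems 2.5 and 9.4) prove that, under ETH, this norm cannot be approximated within any constant factor in polynomial time.

It follows that, for fixed $\delta\in(0,1)$, no polynomial time algorithm distinguishes $\|S\|_{2\to4}^2\le\delta$ from $\|S\|_{2\to4}^2\ge1/\delta$. Otherwise, applying it to rescalings of $S$ by powers of 2 would give such an approximation. We may assume that every $\|s_j\|\le1$, since a longer row excludes the first case.

The connection between this norm and tensor norms is also taken from Barak et al. We use it in the following elementary form. For $T(x,y)=\sum_jy_j(s_j^Tx)^2$, maximizing first over the direction of $y$ gives
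$$\max_{\|x\|^2+\|y\|^2\le\rho^2}|T(x,y)|=2\cdot3^{-3/2}\rho^3\,\|S\|_{2\to4}^2.\tag{18}$$

*The design.* Put
$$\omega=\big\lfloor\{q^{3/2}/(m\sqrt R)\}^{1/3}\big\rfloor,\qquad\rho_0=\sqrt{q/m}\,/\,\omega.$$
Because $\kappa<3/2$, we can choose the power defining $q$ so that $\omega^2\ge4R$ and $q>k+R$. Then
$$1\le\sqrt{m/R}\;\rho_0^3\le8.\tag{19}$$
Write $\gamma=(x,y,w)\in\mathbb R^k\times\mathbb R^R\times\mathbb R^{q-k-R}$. For each $j$, take four main cells with log odds
$$\theta+y_j+s_j^Tx,\qquad\theta+y_j-s_j^Tx,\qquad\theta-y_j,\qquad\theta-y_j.$$
For each component of $(\omega x,\omega y,w)$, add a cell with that component as its log odds. Every cell has $m$ trials.

The design has full rank and $I_{\theta\gamma}(0,0)=0$. Since $\kappa>1$, Lemma 3 applies. In particular, the coverage of $J$ tends to $1-\alpha$ uniformly on $\Gamma$.

*The test.* With $\rho^2=\|x\|^2+\|y\|^2$, we have
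$$\|\lambda\|^2=\frac m4\big(\omega^2\rho^2+4\|y\|^2+2\|Sx\|^2+\|w\|^2\big).$$
Thus $\|\lambda\|^2\ge9q/4$ if $\rho\ge3\rho_0$. Also $\|\lambda\|^2\le q/2$ if $\rho\le\rho_0$ and $w=0$.

*The bias.* At $\theta=0$, the four log odds for row $j$ sum to zero, and their cubes sum to $6y_j(s_j^Tx)^2$. Since $\pi(t)=1/2+t/4-t^3/48+O(t^5)$,
$$\pi(\theta^*)=\frac12-\frac{T(x,y)}{32R}+O(\rho^5).$$
Here $\sigma_r=(Rm)^{-1/2}$, and (19) gives $\sqrt{Rm}\,\rho_0^5\le8R\rho_0^2\le2q/m\to0$. Hence, uniformly for $\rho\le3\rho_0$,
$$\mu=-\tfrac18\sqrt{m/R}\;T(x,y)+o(1).\tag{20}$$

*The two cases.* Suppose that $\|S\|_{2\to4}^2\le\delta$. When $\rho\le3\rho_0$, (18)–(20) give $|\mu|\le11\delta+o(1)$, and we apply (14) or Lemma 3(ii). When $\rho>3\rho_0$, we apply (15). Together these give
$$\mathrm{MCP}\ge h(11\delta)-o(1).$$
Suppose instead that $\|S\|_{2\to4}^2\ge1/\delta$. Take $w=0$, and let $(x,y)$ attain the maximum in (18) with $\rho=\rho_0$. Then $|\mu|\ge1/(21\delta)-o(1)$, and (15) gives
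$$\mathrm{MCP}\le h\{1/(21\delta)\}+o(1).$$
For sufficiently small $\delta$, a polynomial time algorithm for the coverage decision problem would distinguish these two cases, contradicting ETH. ∎
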